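\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\bf Stable Functional Decompositions under Bounded Conditional Densities: From Additive Models to Every Interaction Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression fit with low order interactions is interpreted through its components, so one needs to know that the variance of a sum of components is comparable to the sum of their squared norms. For dependent covariates, the classical constants in this comparison deteriorate with the dimension. We consider designs for which the density of each covariate given the others is bounded from above and below. We show that the comparison holds with dimension-free constants for any fixed interaction order, under the design and all its conditional laws, if and only if it holds in this sense for additive functions. No weak dependence assumption is made. For the partial dependence decomposition this is true for each of the two inequalities separately. For Stone's decomposition it is true for both together, and false for the lower inequality alone. We also bound the lower constant explicitly by a nonparametric analogue of the precision matrix. When this constant is bounded, the prediction error of a random planted forest controls the total error of its components in any dimension. Under sparsity, smoothness and boundary conditions, an idealized planted forest that selects its leaf types from the responses estimates all components at the optimal overall rate up to a logarithmic factor, even with far more covariates than observations.
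\end{abstract}

\section{Introduction}

Tree ensembles predict well on tabular data, and several algorithms try to keep this accuracy while returning a fit that can be plotted. Examples are the explainable boosting machine (Lou et al., 2013) and the random planted forest (rpf) of Hiabu, Mammen and Meyer (2020). Their output has bounded interaction in the following sense, for which we adopt the name used in the latter paper.

\begin{condition}[BI($r$)]
Let $T_r$ be the family of subsets of $\{1,\dots,d\}$ with at most $r$ elements. A function $f$ of $d$ variables satisfies BI($r$) if it is a sum of functions of the subvectors $x_t=(x_k)_{k\in t}$, $t\in T_r$.
\end{condition}

The algorithm is tuned to make the sum accurate, whereas the user looks at the summands. Once the summands $f_t$ have been identified by a constraint, the two are linked by inequalities of the form
\begin{equation}\label{eq:main}
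a^{-1}\sum_{t\neq\emptyset}E[f_t(X_t)^2]\ \leq\ \Var f(X)\ \leq\ b\sum_{t\neq\emptyset}E[f_t(X_t)^2].
\end{equation}
The lower inequality says that large errors in the components cannot cancel. It also governs the speed of backfitting and plays the role of a restricted eigenvalue condition in sparse models. The upper inequality says that small errors cannot pile up.

For independent covariates \eqref{eq:main} holds with $a=b=1$ (Hoeffding, 1948). For dependent covariates, Stone (1994) derived it from bounds on the joint density, and much of the theory of interaction models rests on his lemma (Huang, 1998; Hooker, 2007; Chastaing et al., 2012). The analysis of rpf by Hiabu et al. (2020) uses the same bounds to show that backfitting contracts. These arguments are meant for fixed $d$. Stone's constant is exponential in the number of components, and already for a Markov chain the ratio of the largest to the smallest value of the density is typically exponential in $d$. Yet rpf is designed for data with many dependent covariates. We ask when \eqref{eq:main} holds with constants that do not depend on $d$.

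We assume that the density of each covariate given all the others is bounded from above and below, and we require \eqref{eq:main} for the design and all its conditional laws. Our main result is that, in this setting, \emph{the additive case $r=1$ decides the matter for every fixed $r$}. The constants for $r=1$ only have to be bounded. They need not be close to one. The conditional laws cannot be left out, since even pairwise independence does not give \eqref{eq:main} for $r=2$.

The idea of the proof is as follows. Freeze all covariates except for a small random fraction. Most terms of $f$ then contain at most one free covariate, so $f$ should be almost additive in the free ones. The difficulty is that the remaining terms are dependent and may have a large sum. We avoid this by constructing a function that is exactly additive in the free covariates and is an unbiased estimate of $f$ at every point. Its error terms are orthogonal because the free set is random, whatever the design is.

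The closest statistical result we know is by Guo and Zhang (2022). They prove dimension-free versions of \eqref{eq:main} for $r=1$ under Gaussian copulas and use them to verify the compatibility conditions of sparse additive regression (e.g.\ Tan and Zhang, 2019). Gaussian copulas do not satisfy our density condition, so the two results complement each other. Ferrere et al. (2026) study stability constants of Stone's decomposition for a given design. Approximate Hoeffding decompositions are known on high dimensional expanders (Dikstein et al., 2018; Gur et al., 2022), where the conditional correlations must be small. Upper bounds for polynomials of weakly dependent variables are given by G\"otze et al. (2019). For discrete variables, our upper condition for $r=1$ is the spectral independence of Anari et al. (2020). Chandrasekaran et al. (2026) use related conditions to approximate general functions by polynomials. Conditioning on most coordinates has been used for quadratic statistics of Ising models by Dagan et al. (2021), see also Daskalakis et al. (2025). We are not aware of an earlier reduction of \eqref{eq:main} to the additive case that is free of smallness assumptions.

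In summary, under the density condition we obtain the following. Theorem \ref{theo1} reduces \eqref{eq:main} to $r=1$. Theorem \ref{theo2} gives an explicit value of $a$ for the partial dependence decomposition, which covers graphical models of bounded degree and latent factor designs. Corollary \ref{cor1} transfers this to every estimator that satisfies BI($r$), including rpf as implemented. Theorem \ref{theo3} gives rates for an idealized planted forest in sparse and smooth high dimensional models. Finally, the identification constraint matters in high dimensions. In Appendix \ref{app:constraint} we show that the other common constraints can be unstable on designs for which partial dependence is stable.

\section{Functional Decompositions}

\subsection{Notation}

The covariate vector $X$ has law $P$ and density $p$ on $[0,1]^d$. We write $-t$ for the complement of $t$ and $p_t$ for the density of $X_t$, with $p_\emptyset=1$. The norm of $L_2(P)$ is $\|\cdot\|$, and $\mathcal H_r$ is the space of square integrable functions that satisfy BI($r$). Define the commuting operators
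\[
D_kf=f-\int_0^1f\dd x_k,\qquad D_t=\prod_{k\in t}D_k .
\]
For fixed $x_{-t}$, the operator $D_t$ is an orthogonal projection in $L_2(\mathrm dx_t)$. It annihilates every function that does not depend on some $x_k$ with $k\in t$, and $f-D_tf$ is a sum of such functions. We put
\[
\nu_t(f)^2=\int(D_tf)^2p_{-t}\dd x,\qquad e_j(f)=\sum_{|t|=j}\nu_t(f)^2 .
\]
Thus $\nu_k(f)^2$ is the expected variance of $f(X)$ when $X_k$ is redrawn uniformly, and $e_1(f)$ is the total importance of the variables. For $f\in\mathcal H_r$ we have $e_j(f)=0$ if $j>r$.

\subsection{Setup}\label{Setup}

The following condition is in force throughout.

\begin{condition}\label{cond:overlap}
The density $p$ is positive and $M^{-1}\leq p(x)/p_{-k}(x_{-k})\leq M$ for all $x$ and $k$.
\end{condition}

Integrating out coordinates and multiplying the resulting bounds gives
\begin{equation}\label{eq:ratio}
M^{-|t|}\leq p_{t\cup u}/p_u\leq M^{|t|}\qquad\text{for disjoint } t,u .
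\end{equation}
A \emph{section} of $P$ is a conditional law of $X_{-u}$ given $X_u=x_u$, where $u$ is a proper, possibly empty, subset of the coordinates. Sections satisfy Condition \ref{cond:overlap} with the same $M$, and sections of sections are sections.

We consider two ways to identify the components. The partial dependence function of Friedman (2001) is $\PD_uf(x_u)=E[f(x_u,X_{-u})]$. The \emph{partial dependence components} (Hiabu et al., 2023) are
\[
f_t=\sum_{u\subseteq t}(-1)^{|t\setminus u|}\PD_uf .
\]
By M\"obius inversion $f=\sum_tf_t$, with $f_\emptyset=Ef$. We also have $D_tf_t=D_t\PD_tf$. If $f$ does not depend on $x_k$ for some $k\in t$, the terms cancel in pairs and $f_t=0$. In particular $f_t=0$ for $f\in\mathcal H_r$ and $|t|>r$.

The \emph{Stone components} of $f\in\mathcal H_r$ are the unique functions $f^*_t(x_t)$, $t\in T_r$, with
\[
f=\sum_tf_t^*,\qquad E[f_t^*\mid X_{t\setminus k}]=0\quad\text{for all }k\in t .
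\]
They exist because $p$ is bounded from above and below by \eqref{eq:ratio}, see Stone (1994) and Hooker (2007).

Let $a_r$ and $b_r$ be the smallest constants for which \eqref{eq:main} holds for the partial dependence components, under every section and for every square integrable BI($r$) function of its free coordinates. Here components and moments are computed under the section. Define $a_r^*$ and $b_r^*$ in the same way for the Stone components. All four constants are at least one and nondecreasing in $r$. For $r=1$ the decompositions coincide, and $a_1,b_1$ are the best constants in
\begin{align*}
a_1^{-1}\sum_{k\notin u}\Var\big(g_k(X_k)\mid X_u=x_u\big)&\leq\Var\Big(\sum_{k\notin u}g_k(X_k)\Bigm|X_u=x_u\Big)\\
&\leq b_1\sum_{k\notin u}\Var\big(g_k(X_k)\mid X_u=x_u\big).
\end{align*}
They depend only on the bivariate marginals of the sections.

\subsection{A Theoretical Planted Forest}\label{sec:forest}

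As in the theoretical part of Hiabu et al. (2020), a tree has one partition for each leaf type $t\in T_r$. Our idealization differs from theirs in that the leaves come from a random grid, the types are selected from the responses, and the leaf values are refitted by least squares. The parameters are a width $h\leq1/4$, a number of steps $S$ and a number of trees $V$.
\begin{itemize}
\item[(a)] Draw $U_1,\dots,U_d$ independently and uniformly from $[0,h]$. Cut coordinate $k$ at the points of $U_k+h\mathbb Z$ that lie in $[h,1-h]$. All resulting intervals have length between $h$ and $2h$. The leaves of type $t$ are the products of these intervals over $k\in t$. Let $\mathcal G_t$ be the space of functions of $x_t$ that are constant on them. For a family $\tau\subseteq T_r$ put $\mathcal G_\tau=\sum_{t\in\tau}\mathcal G_t$.
\item[(b)] Start with no types and the fit $0$. In each of $S$ steps, add to $\tau$ the type $t\in T_r$ for which subtracting leaf averages from the residuals gives the smallest residual sum of squares. Then refit by least squares in $\mathcal G_\tau$.
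\item[(c)] Repeat this with $V$ independent grids. This gives trees $\widehat m^1,\dots,\widehat m^V$ and the forest $\widehat m=V^{-1}\sum_v\widehat m^v$.
\end{itemize}
The same data are used for selecting and for fitting.

\section{Theoretical properties}

\subsection{Main results}

\begin{theorem}\label{theo1}
Under Condition \ref{cond:overlap}, the following holds for all $d$ and $r\geq1$.
\begin{itemize}
\item[(a)] $a_1\leq a_r\leq(16M^3a_1)^{2r^2}$.
\item[(b)] $b_1\leq b_r\leq(2^{r+1}16^{b_1}M^2)^r$.
\item[(c)] $b_1\leq b_r^*\leq C(r,M,b_1)$ and $a_1\leq a_r^*\leq C(r,M,a_1,b_1)$, with finite constants that depend only on the listed arguments and increase with them.
\end{itemize}
\end{theorem}

The proof is given in Section \ref{proof1}. The lower bounds are immediate from the definitions. They show that, for fixed $M$, the conditions on $a_1$ and $b_1$ are necessary as well as sufficient for stability over all sections. Part (a) makes no assumption on $b_1$, so it allows all covariates to be strongly correlated with each other. By Proposition \ref{prop:constraint}, $b_1$ cannot be removed from the bound on $a_r^*$. We do not know the best dependence on $r$.

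We next give an explicit bound. For $j\neq k$ let $q$ be the density of $(X_j,X_k)$ given the other covariates, and let $q_j,q_k$ be its marginals. Define a symmetric matrix $\Gamma=\Gamma(p)$ by
\[
\Gamma_{kk}=\sup_x\frac{p_{-k}}{p},\qquad\Gamma_{jk}=\sup_x\frac1{\sqrt{q_jq_k}}\left|\frac{q_jq_k}{q}-1\right| .
\]
As for a Gaussian precision matrix, a zero off-diagonal entry expresses conditional independence.

\begin{theorem}\label{theo2}
Suppose that $p$ satisfies Condition \ref{cond:overlap} and that $\Gamma(p)$ has spectral norm at most $\gamma$, or that $p$ is a mixture of such densities. Then
\[
e_1(f)\leq r\gamma\Var f\quad\text{for all }f\in\mathcal H_r,\qquad\text{and}\qquad a_r\leq(1+4M\gamma)^r-1 .
\]
\end{theorem}

The proof is given in Section \ref{proof2}. The first inequality is sharp. For the uniform design $\Gamma$ is the identity, and $f=\prod_{k\leq r}(x_k-1/2)$ gives equality. Appendix \ref{app:examples} bounds $\gamma$ for graphical and latent factor models, and shows that for Markov chains Condition \ref{cond:overlap} alone bounds both $a_1$ and $b_1$. Theorems \ref{theo1} and \ref{theo2} hold with the same proofs for any product probability measure in place of Lebesgue measure. In particular, they apply to categorical covariates.

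\begin{corollary}\label{cor1}
Assume Condition \ref{cond:overlap}.
\begin{itemize}
\item[(a)] For all $\widehat m,m\in\mathcal H_r$ we have $\sum_{t\in T_r}\|\widehat m_t-m_t\|^2\leq a_r\|\widehat m-m\|^2$.
\item[(b)] Let $\Psi_tf=f-E[f\mid X_t]$, and let $t_1,t_2,\dots$ be independent and uniform on $T_r$. For $f\in\mathcal H_r$,
\[
E\|\Psi_{t_N}\cdots\Psi_{t_1}f\|^2\leq\exp\{-N/(a_r|T_r|)\}\,\|f\|^2 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Since $f_\emptyset=Ef$ and $a_r\geq1$, we have $\sum_{t\in T_r}\|f_t\|^2\leq a_r\|f\|^2$. This gives (a). Write $\Pi_tf=E[f\mid X_t]$. The identity $\|f\|^2=\sum_tE[f_t\,\Pi_tf]$ and the Cauchy--Schwarz inequality give $\|f\|^2\leq a_r\sum_t\|\Pi_tf\|^2$. Now iterate $\|\Psi_tf\|^2=\|f\|^2-\|\Pi_tf\|^2$, as in Strohmer and Vershynin (2009).
\end{proof}

Part (a) applies to rpf with $\texttt{max\_interaction}=r$ and any splitting rule. If the regression function does not satisfy BI($r$), take $m$ to be its projection onto $\mathcal H_r$. Then $\|\widehat m-m\|^2$ is the excess prediction risk. By part (b), when $a_r$ is bounded, the number of population backfitting sweeps needed for a given relative accuracy does not grow with $d$.

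We now turn to the estimators of Section \ref{sec:forest}. The quantities $d,p,m,s,h,V$ may depend on $n$, whereas $r,M,L,\sigma$ and $C_0$ are fixed.

\begin{condition}\label{cond:model}
The observations $(X_i,Y_i)$, $i\leq n$, are i.i.d.\ with $Y_i=m(X_i)+\varepsilon_i$ and $E[e^{\lambda\varepsilon_i}\mid X_i]\leq e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. The function $m\in\mathcal H_r$ has at most $s\geq1$ nonzero components $m_t$. Each is bounded by $L$ and has Lipschitz constant at most $L$. The constant $a_1$ is bounded in $n$, and $S=\lceil C_0s\log n\rceil$ with $C_0\geq9\cdot2^ra_r$. Moreover $S^2h^{-r}\log(dn)/n\to0$.
\end{condition}

A fixed $C_0$ of this kind exists by Theorem \ref{theo1}(a). For the forest we need more smoothness.

\begin{condition}\label{cond:smooth}
The components $m_t$ have continuous second derivatives bounded by $L$, and $\partial_km_t(x)=0$ if $x_k\in\{0,1\}$. The function $\log p$ has Lipschitz constant at most $L$ in each coordinate. Moreover $sh\leq1$ and $h^{-2}\leq V\leq n$.
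\end{condition}

\begin{theorem}\label{theo3}
Assume Conditions \ref{cond:overlap} and \ref{cond:model}, and put $\delta_n=S\{h^{-r}+\log(dn)\}/n$.
\begin{itemize}
\item[(a)] If $b_1$ is bounded in $n$, a single tree satisfies
\[
\|\widehat m^v-m\|^2+\sum_{t\in T_r}\|\widehat m^v_t-m_t\|^2=O_P(sh^2+\delta_n).
\]
\item[(b)] Under Condition \ref{cond:smooth}, with no assumption on $b_1$, the forest satisfies
\[
\|\widehat m-m\|^2+\sum_{t\in T_r}\|\widehat m_t-m_t\|^2=O_P(s^2h^4+\delta_n).
\]
\end{itemize}
\end{theorem}

The proof is given in Section \ref{proof3}. With $h=n^{-1/(r+2)}$, the bound in (a) is of order $s\{n^{-2/(r+2)}+\log(d)/n\}\log n$. Up to logarithms this is the minimax rate known from the white noise model (Dalalyan et al., 2014), including the linear dependence on $s$. In (b), take $s$ bounded, $h=n^{-1/(r+4)}$ and $\log d\leq n^{1/(r+4)}$. The squared error, summed over all components, is then of order $n^{-4/(r+4)}\log n$. Up to the logarithm this is the optimal rate for one twice differentiable function of $r$ known variables (Stone, 1982).

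For comparison, Hiabu et al. (2020) obtain the corresponding $L_1$ rate for the sum of the components when $d$ is fixed, $r\leq2$ and the splits essentially do not depend on the responses. They need no boundary condition on $m$. We do not prove a rate for the implemented algorithm.

\subsection{Proof of Theorem \ref{theo1}}\label{proof1}

A section satisfies the assumptions with constants no larger than those of $P$. It therefore suffices to prove each inequality under $P$. We first compare the components with the quantities $\nu_t$.

\begin{lemma}\label{lem:compare}
For $|t|=j\geq1$,
\[
\|D_tf\|^2\leq M^j\nu_t(f)^2\leq M^{2j}\|f\|^2\qquad\text{and}\qquad\|f_t\|^2\leq(4M)^j\nu_t(f)^2 .
\]
\end{lemma}

\begin{proof}
The first chain follows from $M^{-j}\leq p/p_{-t}\leq M^j$ and the projection property of $D_t$. Put $g=D_tf$. Since $f-g$ is a sum of functions that each miss a coordinate of $t$, we have $f_t=g_t$. For $u\subseteq t$, Jensen's inequality and \eqref{eq:ratio} give
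\[
\|\PD_ug\|^2\leq\int g^2p_up_{-u}\dd x\leq M^{|u|}M^{|t\setminus u|}\int g^2p_{-t}\dd x=M^j\nu_t(f)^2 .
\]
The function $g_t$ is a signed sum of $2^j$ such terms.
\end{proof}

Let $\kappa_r$ be the smallest constant such that $e_1(f)\leq\kappa_r\Var f$ under every section and for every square integrable BI($r$) function. It is nondecreasing in $r$, and $\kappa_0=0$.

\begin{lemma}\label{lem:recursion}
For $f\in\mathcal H_r$ and $1\leq j\leq r$ we have $(j+1)e_{j+1}(f)\leq\kappa_{r-j}e_j(f)$. Consequently,
\begin{equation}\label{eq:akappa}
a_r\leq\sum_{j=1}^r\frac{(4M)^j}{j!}\,\kappa_r\kappa_{r-1}\cdots\kappa_{r-j+1}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ with $|t|=j$ and a value $y_t$. The function $g(x_{-t})=D_tf(y_t,x_{-t})$ satisfies BI($r-j$). Apply the definition of $\kappa_{r-j}$ to $g$ under the section $X_t=x_t$, and bound the variance by the second moment. Multiplying by $p_t(x_t)$ and integrating over $x_t$ gives
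\[
\sum_{k\notin t}\int(D_kg)^2p_{-(t\cup k)}\dd x_{-t}\leq\kappa_{r-j}\int g^2p_{-t}\dd x_{-t}.
\]
Integration over $y_t$ yields $\sum_{k\notin t}\nu_{t\cup k}(f)^2\leq\kappa_{r-j}\nu_t(f)^2$. Summing over $t$ proves the first claim. The second follows with Lemma \ref{lem:compare}.
\end{proof}

We now introduce the random set of free coordinates. Random restrictions and coordinatewise randomization are standard tools on product spaces (O'Donnell, 2014). Here they supply the orthogonality that the design lacks. Let $B$ contain each coordinate independently with probability $\alpha\leq1/2$, and write $E_B$ for the expectation over $B$. Put $\theta=\alpha/(1-\alpha)$ and
\[
\eta_k=-1\ \text{ for }k\in B,\qquad\eta_k=\theta\ \text{ for }k\notin B,\qquad\eta_t=\prod_{k\in t}\eta_k .
\]
The $\eta_k$ are independent with mean zero and variance $\theta$. Hence the $\eta_t$ are orthogonal and $E_B\eta_t^2=\theta^{|t|}$. For $k\in B$, the operator $I+\eta_kD_k$ integrates out $x_k$. Therefore
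\begin{equation}\label{eq:F}
F=\prod_k(I+\eta_kD_k)f=\sum_t\eta_tD_tf
\end{equation}
does not depend on $x_B$. The next lemma is the main step.

\begin{lemma}\label{lem:lower}
With $K=Ma_1$, every $f\in L_2(P)$ satisfies
\[
\frac\alpha K\,e_1(f)\leq\Var f+\sum_{j\geq2}(j-1)^2(2\alpha M)^je_j(f).
\]
\end{lemma}

\begin{proof}
We may assume $Ef=0$. Define
\[
g_k=D_k\prod_{l\neq k}(I+\eta_lD_l)f,\qquad G=F-\sum_k\eta_kg_k=\sum_t(1-|t|)\,\eta_tD_tf .
\]
The terms with $|t|=1$ vanish. By orthogonality of the $\eta_t$,
\[
E_B\|G\|^2=\|f\|^2+\sum_{|t|\geq2}(|t|-1)^2\theta^{|t|}\|D_tf\|^2 .
\]
By Lemma \ref{lem:compare} and $\theta\leq2\alpha$, this is at most the right hand side of the claim.

For $k\notin B$, the function $g_k$ does not depend on $x_B$. For $k\in B$, it depends on $x_B$ only through $x_k$, and $\int g_k\dd x_k=0$. Thus, given $X_{-B}$, the function $G$ is a constant plus the additive function $\sum_{k\in B}g_k$. The conditional density of each $X_k$, $k\in B$, is at least $1/M$. By the definition of $a_1$,
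\[
\Var(G\mid X_{-B})\geq\frac1{a_1}\sum_{k\in B}\Var(g_k\mid X_{-B})\geq\frac1K\sum_{k\in B}\int g_k^2\dd x_k .
\]
Taking the expectation over $X$ gives $\|G\|^2\geq K^{-1}\sum_{k\in B}\int g_k^2p_{-k}\dd x$. Finally, $g_k$ is independent of the event $\{k\in B\}$ and $E_Bg_k=D_kf$. Jensen's inequality now gives $E_B\|G\|^2\geq\alpha K^{-1}e_1(f)$.
\end{proof}

\begin{proof}[Proof of part (a)]
We show by induction that $\kappa_r\leq(32K^2M^2)^r$. Put $\kappa=(32K^2M^2)^{r-1}$ and assume $\kappa_{r-1}\leq\kappa$. For $f\in\mathcal H_r$, Lemma \ref{lem:recursion} gives $e_j(f)\leq\kappa^{j-1}e_1(f)/j!$. Choose $\alpha=1/(16KM^2\kappa)$, so that $2\alpha M\kappa=1/(8KM)\leq1$. Since $\sum_{j\geq2}(j-1)^2/j!<2$, the sum in Lemma \ref{lem:lower} is at most
\[
2\alpha M\cdot\frac1{8KM}\cdot2\,e_1(f)=\frac\alpha{2K}\,e_1(f).
\]
Hence $e_1(f)\leq(2K/\alpha)\Var f=32K^2M^2\kappa\Var f$, which completes the induction. Now \eqref{eq:akappa} gives
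\[
a_r\leq2(4M)^r(32a_1^2M^4)^{r^2}\leq(16M^3a_1)^{2r^2}.\qedhere
\]
\end{proof}

For the upper bounds write $\beta=16^{b_1}$. The first half of the next proof is the local-to-global argument for spectral independence, see Alev and Lau (2020) and Chen et al. (2021).

\begin{lemma}\label{lem:upper}
Every $f\in L_2(P)$ satisfies $\Var f\leq\beta\sum_{t\neq\emptyset}\|D_tf\|^2$.
\end{lemma}

\begin{proof}
Under any section, the functions $\varphi_k=E[f\mid X_k]$ satisfy
\[
\sum_k\Var\varphi_k=\Cov\Big(f,\sum_k\varphi_k\Big)\leq\Big(\Var f\cdot b_1\sum_k\Var\varphi_k\Big)^{1/2},
\]
so $\sum_k\Var\varphi_k\leq b_1\Var f$. Let $W_i$ be the average of $E\Var(f\mid X_u)$ over $|u|=i$. The law of total variance gives $W_{i+1}\geq\{1-b_1/(d-i)\}W_i$.

Take $\alpha=1/2$. Suppose first that $d\geq4b_1$. Since $1-x\geq4^{-x}$ on $[0,1/2]$, we have $W_i\geq4^{-b_1}\Var f$ for $i\leq d/2$. Also $d-|B|\leq d/2$ with probability at least $1/2$. If instead $d<4b_1$, then $B$ contains all coordinates with probability at least $1/\beta$. In both cases,
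\[
\beta^{-1}\Var f\leq E_BE\Var(f\mid X_{-B})\leq E_B\|f-F\|^2=\sum_{t\neq\emptyset}\|D_tf\|^2,
\]
where we used \eqref{eq:F} with $\theta=1$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $f\in\mathcal H_r$. Fix $t\neq\emptyset$ and $y_t$, and regard $g(x)=D_tf(y_t,x_{-t})$ as a function on $[0,1]^d$. Its mean is $D_t\PD_tf(y_t)=D_tf_t(y_t)$. Bound its variance by Lemma \ref{lem:upper}, integrate over $y_t$ and use \eqref{eq:ratio}. This gives
\[
\nu_t(f)^2\leq\int(D_tf_t)^2\dd x+\beta\sum_{u\supsetneq t}M^{|u\setminus t|}\nu_u(f)^2 .
\]
Put $Q_j=\sum_{i\geq j}M^ie_i(f)$. Multiply the last display by $M^j$, sum over $|t|=j$ and add $Q_{j+1}$. Each $u\in T_r$ has at most $2^r$ subsets, so
\[
Q_j\leq M^r\sum_{|t|=j}\int(D_tf_t)^2\dd x+2^{r+1}\beta\,Q_{j+1},\qquad Q_{r+1}=0 .
\]
Lemmas \ref{lem:upper} and \ref{lem:compare} give $\Var f\leq\beta Q_1$. Therefore
\begin{equation}\label{eq:upper}
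\Var f\leq(2^{r+1}\beta M)^r\sum_{t\neq\emptyset}\int(D_tf_t)^2\dd x .
\end{equation}
It remains to note that $\int(D_tf_t)^2\dd x\leq\int f_t^2\dd x\leq M^r\|f_t\|^2$.
\end{proof}

\begin{proof}[Proof of part (c)]
Set $a_0^*=b_0^*=1$ and let $f\in\mathcal H_r$. For $u\neq\emptyset$ put $H^u=\sum_{t\supseteq u}f_t^*$. Then $D_uf=D_uH^u$, so $\|D_uf\|^2\leq M^{2r}\|H^u\|^2$ by Lemma \ref{lem:compare}. For almost every $x_u$, the functions $f_t^*(x_u,\cdot)$, $t\supseteq u$, are the Stone components of $H^u(x_u,\cdot)$ under the section $X_u=x_u$. They have order at most $r-1$, and $f_u^*(x_u)$ is the constant term. Thus $\|H^u\|^2\leq b_{r-1}^*\sum_{t\supseteq u}\|f_t^*\|^2$. Summing over $u$ and applying Lemma \ref{lem:upper} gives
\[
b_r^*\leq\beta(2M^2)^rb_{r-1}^* .
\]

Now let $|t|=r$. Then $D_tf_t=D_tf=D_tf_t^*$. So $f_t-f_t^*$ is a sum of functions of proper subvectors of $x_t$, and it is orthogonal to $f_t^*$. Hence $\|f_t^*\|\leq\|f_t\|$ and $\sum_{|t|=r}\|f_t^*\|^2\leq a_r\Var f$. The function $f-\sum_{|t|=r}f_t^*$ lies in $\mathcal H_{r-1}$ and has variance at most $2(1+a_rb_r^*)\Var f$. Its Stone components are the remaining $f_t^*$. Therefore
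\[
a_r^*\leq a_r+2(1+a_rb_r^*)a_{r-1}^* .
\]
The two recursions and part (a) prove the claim.
\end{proof}

\subsection{Proof of Theorem \ref{theo2}}\label{proof2}

We use a Bochner type expansion. Such expansions usually turn a lower curvature bound into a Poincar\'e inequality (Bakry and \'Emery, 1985; Boudou et al., 2006). Here $\Gamma$ acts as an upper curvature bound, and the induction stops because differences of order $r+1$ vanish.

Suppose first that $\Gamma(p)$ has norm at most $\gamma$. The matrix of a section is entrywise dominated by a principal submatrix of $\Gamma(p)$, so its norm is also at most $\gamma$. For $f\in\mathcal H_r$ write $\nu_k=\nu_k(f)$ and
\[
z_k=\frac{p_{-k}}p\,D_kf .
\]
Then $Ez_k=0$, $E[z_kf]=\nu_k^2$ and $Ez_k^2\leq\Gamma_{kk}\nu_k^2$. For $j\neq k$ put $t=\{j,k\}$. We have $p=qp_{-t}$, $p_{-j}=q_kp_{-t}$ and $p_{-k}=q_jp_{-t}$. Hence
\begin{align*}
E[z_jz_k]&=\int D_jf\,D_kf\,\frac{q_jq_k}q\,p_{-t}\dd x\\
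&\leq\int D_jf\,D_kf\,p_{-t}\dd x+\Gamma_{jk}\int|D_jf|\sqrt{q_k}\,|D_kf|\sqrt{q_j}\,p_{-t}\dd x\\
&\leq\nu_t(f)^2+\Gamma_{jk}\nu_j\nu_k .
\end{align*}
The last step uses the Cauchy--Schwarz inequality and the fact that $D_j,D_k$ are commuting orthogonal projections in $L_2(\mathrm dx_t)$. Summing over $j,k$ and applying Lemma \ref{lem:recursion}, we get
\[
\Big\|\sum_kz_k\Big\|^2\leq2e_2(f)+\gamma e_1(f)\leq(\kappa_{r-1}+\gamma)e_1(f).
\]
Since $e_1(f)=\Cov(f,\sum_kz_k)$, it follows that $e_1(f)\leq(\kappa_{r-1}+\gamma)\Var f$. The same holds under every section, so $\kappa_r\leq r\gamma$ by induction.

A mixture of such densities again satisfies Condition \ref{cond:overlap}, and its sections are mixtures of sections. The quantity $e_1(f)$ is linear in the density and $\Var f$ is concave in it. So $\kappa_r\leq r\gamma$ holds for mixtures as well. In both cases \eqref{eq:akappa} gives $a_r\leq\sum_{j=1}^r\binom rj(4M\gamma)^j$. \hfill$\square$

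\subsection{Proof of Theorem \ref{theo3}}\label{proof3}

Below, $C$ stands for constants that do not depend on $n$. We write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and $\tau_0$ for the family of $t$ with $m_t\neq0$. A \emph{cell} is a product of grid intervals over all $d$ coordinates, and $c(x)$ is the midpoint of the cell that contains $x$. The next lemma concerns one tree with a fixed grid. Its middle step is the usual analysis of greedy selection with refitting (Shalev-Shwartz et al., 2010), for which Theorem \ref{theo1} supplies the eigenvalue bound.

\begin{lemma}\label{lem:oracle}
Let $g\in\mathcal G_{\tau_0}$ and $Y_i=g(X_i)+\zeta_i+\xi_i$. Suppose that, given the cells of $X_1,\dots,X_n$, the $\xi_i$ are independent, centered and sub-Gaussian with a bounded parameter. Then, with probability $1-O(n^{-2})$ uniformly in the grid,
\[
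\|\widehat m^v-g\|^2\leq C\big(\|\zeta\|_n^2+\delta_n+n^{-3}\|Y\|_n^2\big).
\]
\end{lemma}

\begin{proof}
Let $1\leq|\tau|\leq2S$ and $\varphi\in\mathcal G_\tau$. The components $\varphi_u$ lie in $\mathcal G_u$ and vanish unless $u$ is contained in a member of $\tau$. Every leaf has probability at least $(h/M)^r$. Corollary \ref{cor1}(a) therefore gives
\[
\sup\varphi^2\leq K_n\|\varphi\|^2,\qquad K_n=2^{r+1}S(M/h)^ra_r .
\]
By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), applied to an orthonormal basis, such an inequality implies that
\begin{equation}\label{eq:norms}
\tfrac12\|\varphi\|^2\leq\|\varphi\|_n^2\leq\tfrac32\|\varphi\|^2\qquad\text{for all }\varphi\in\mathcal G_\tau
\end{equation}
with probability at least $1-2\dim(\mathcal G_\tau)e^{-n/(10K_n)}$. There are at most $(d+1)^{2rS}$ families $\tau$, and $\dim\mathcal G_\tau\leq2Sh^{-r}$. By Condition \ref{cond:model}, \eqref{eq:norms} holds for all of them with probability $1-O(n^{-2})$. We work on this event.

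Consider a step with current fit $\widetilde m$ and residuals $R=Y-\widetilde m$. Put $\varphi=g-\widetilde m$ and
\[
\Delta=\|R\|_n^2-\|Y-g\|_n^2=2\langle R,\varphi\rangle_n-\|\varphi\|_n^2 .
\]
Let $\Lambda$ be the largest squared empirical norm of a projection of $R$ onto a space $\mathcal G_t$, $t\in T_r$. The step lowers $\Delta$ by at least $\Lambda$. The residuals are orthogonal to $\varphi_u$ whenever $u$ is contained in a selected type, and at most $2^rs$ other components of $\varphi$ are nonzero. If $\Delta>0$, then $\|\varphi\|_n>0$ and
\[
\Delta\|\varphi\|_n^2\leq\langle R,\varphi\rangle_n^2\leq2^rs\Lambda\sum_u\|\varphi_u\|_n^2\leq3\cdot2^rsa_r\Lambda\|\varphi\|_n^2,
\]
by \eqref{eq:norms} and Corollary \ref{cor1}(a). So each step multiplies the positive part of $\Delta$ by at most $1-1/(3\cdot2^rsa_r)$. After $S$ steps, $\Delta\leq n^{-3}\|Y\|_n^2$.

For the final fit, $\|\varphi\|_n^2=\Delta-2\langle\zeta+\xi,\varphi\rangle_n$ and $\varphi\in\mathcal G_\tau$ for some $|\tau|\leq2S$. With $\widehat\Pi_\tau$ the empirical projection onto $\mathcal G_\tau$, this gives
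\[
\|\varphi\|_n^2\leq2n^{-3}\|Y\|_n^2+8\|\zeta\|_n^2+8\max_{|\tau|\leq2S}\|\widehat\Pi_\tau\xi\|_n^2 .
\]
The projections depend only on the cells of the observations. A $1/2$-net of the unit sphere shows that $n\|\widehat\Pi_\tau\xi\|_n^2>y$ has probability at most $5^{2Sh^{-r}}e^{-y/C}$. By a union bound, the maximum is at most $C\delta_n$ with probability $1-O(n^{-2})$. Another application of \eqref{eq:norms} finishes the proof.
\end{proof}

We have $n^{-3}\|Y\|_n^2=O_P(s^2n^{-3})=O_P(\delta_n)$. By Corollary \ref{cor1}(a), in both parts it suffices to bound the error of the sum.

\begin{proof}[Proof of part (a)]
For the sets $t$ that are contained in a member of $\tau_0$, define in order of decreasing size
\[
\psi^t=D_t\Big(m_t\circ c-\sum_{u\supsetneq t}\PD_t\psi^u\Big)\in\mathcal G_t ,
\]
and put $\psi^t=0$ for all other $t$. Let $g=\sum_t\psi^t\in\mathcal G_{\tau_0}$. Then
\[
D_tg_t=D_t\PD_tg=\psi^t+\sum_{u\supsetneq t}D_t\PD_t\psi^u=D_t(m_t\circ c).
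\]
In particular $Eg=Em$. Moreover $D_t(g-m)_t=D_t(m_t\circ c-m_t)$ is bounded by $Ch$ and vanishes for $t\notin\tau_0$. By \eqref{eq:upper}, $\|g-m\|^2\leq Csh^2$. Now apply Lemma \ref{lem:oracle} with $\xi_i=\varepsilon_i$ and $\zeta_i=(m-g)(X_i)$, and use Markov's inequality for $\|\zeta\|_n^2$.
\end{proof}

\begin{proof}[Proof of part (b)]
For tree $v$, with midpoint map $c^v$, let $g^v=m\circ c^v$. Given $X_{-k}$, the density of $X_k$ varies by a factor of at most $e^{2Lh}$ on each grid interval. So $X_k-c_k^v(X)$ has conditional mean $O(h^2)$ given the cell of $X$. Let $\zeta_i$ be the conditional mean of $(m-g^v)(X_i)$ given the cell of $X_i$. A Taylor expansion of each $m_t$ about the midpoint gives $|\zeta_i|\leq Csh^2$. The remainder $(m-g^v)(X_i)-\zeta_i$ is conditionally centered and bounded by $Csh\leq C$. We add it to $\varepsilon_i$ to form $\xi_i$. Lemma \ref{lem:oracle} and a union bound over the $V\leq n$ trees give
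\[
\Big\|\widehat m-V^{-1}\sum_vg^v\Big\|^2\leq\max_v\|\widehat m^v-g^v\|^2=O_P(s^2h^4+\delta_n).
\]

The functions $g^v$ do not depend on the data, and their first order errors cancel as for averaged shifted histograms (Scott, 1985; Arlot and Genuer, 2014). Indeed, if $x_k\in[2h,1-2h]$, then $c_k^v(x)-x_k$ is uniform on $[-h/2,h/2]$. Otherwise $|\partial_km_t(x)|\leq2Lh$ by Condition \ref{cond:smooth}. In all cases $|c_k^v(x)-x_k|\leq h$. A Taylor expansion about $x$ gives $|Eg^v(x)-m(x)|\leq Csh^2$, and $\Var g^v(x)\leq Cs^2h^2$. Since the grids are independent and $V\geq h^{-2}$, we get $E\|V^{-1}\sum_vg^v-m\|^2\leq Cs^2h^4$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Alev, V. L. and L. C. Lau (2020). Improved analysis of higher order random walks and applications. \emph{Proc. STOC}.
\item Anari, N., K. Liu and S. Oveis Gharan (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{Proc. FOCS}.
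\item Arlot, S. and R. Genuer (2014). Analysis of purely random forests bias. arXiv:1407.3939.
\item Bakry, D. and M. \'Emery (1985). Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}.
\item Boudou, A.-S., P. Caputo, P. Dai Pra and G. Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232.
\item Chandrasekaran, G., J. Gaitonde, A. Moitra and A. Vasilyan (2026). Low-degree learning from localization schemes. arXiv:2604.06109.
\item Chastaing, G., F. Gamboa and C. Prieur (2012). Generalized Hoeffding--Sobol decomposition for dependent variables: application to sensitivity analysis. \emph{Electron. J. Stat.} 6.
\item Chen, Z., K. Liu and E. Vigoda (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{Proc. STOC}.
\item Dagan, Y., C. Daskalakis, N. Dikkala and A. V. Kandiros (2021). Learning Ising models from one or multiple samples. \emph{Proc. STOC}.
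\item Dalalyan, A., Y. Ingster and A. B. Tsybakov (2014). Statistical inference in compound functional models. \emph{Probab. Theory Related Fields} 158.
\item Daskalakis, C., V. Kandiros and R. Yao (2025). Estimating Ising models in total variation distance. arXiv:2511.21008.
\item Dikstein, Y., I. Dinur, Y. Filmus and P. Harsha (2018). Boolean function analysis on high-dimensional expanders. \emph{Proc. RANDOM}.
\item Ferrere, B., N. Bousquet, F. Gamboa and J.-M. Loubes (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
\item Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.} 29.
\item G\"otze, F., H. Sambale and A. Sinulis (2019). Higher order concentration for functions of weakly dependent random variables. \emph{Electron. J. Probab.} 24.
\item Guo, Z. and C.-H. Zhang (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Process. Appl.} 150.
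\item Gur, T., N. Lifshitz and S. Liu (2022). Hypercontractivity on high dimensional expanders. \emph{Proc. STOC}.
\item Hiabu, M., E. Mammen and J. T. Meyer (2020). Random planted forest: a directly interpretable tree ensemble. arXiv:2012.14563, revised version.
\item Hiabu, M., J. T. Meyer and M. N. Wright (2023). Unifying local and global model explanations by functional decomposition of low dimensional structures. \emph{Proc. AISTATS}.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.
\item Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. \emph{J. Comput. Graph. Statist.} 16.
\item Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. \emph{Ann. Statist.} 26.
\item Lou, Y., R. Caruana, J. Gehrke and G. Hooker (2013). Accurate intelligible models with pairwise interactions. \emph{Proc. KDD}.
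\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. \emph{Ann. Statist.} 13.
\item Shalev-Shwartz, S., N. Srebro and T. Zhang (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.} 22.
\item Strohmer, T. and R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15.
\item Tan, Z. and C.-H. Zhang (2019). Doubly penalized estimation in additive regression with high-dimensional data. \emph{Ann. Statist.} 47.
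\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\end{list}}

\appendix

\section{Examples of Designs}\label{app:examples}

\subsection{Graphical Models}

Let $J_{jk}$ be the supremum of the absolute mixed difference
\[
\big|\log q(x_j,x_k)+\log q(y_j,y_k)-\log q(x_j,y_k)-\log q(y_j,x_k)\big|
\]
over all arguments, including the other covariates. It can be read off from $\log p$. The ratio $q_jq_k/q$ lies in $[M^{-2},M^2]$ by \eqref{eq:ratio}. It also equals $\iint q(x_j,y_k)q(y_j,x_k)/q(x_j,x_k)\dd y_j\dd y_k$, so it lies in $[e^{-J_{jk}},e^{J_{jk}}]$. Hence $\Gamma_{jk}\leq M^3\min(1,J_{jk})$, and Theorem \ref{theo2} applies with
\[
\gamma=M+M^3\max_j\sum_{k\neq j}\min(1,J_{jk}).
\]
For fixed $M$, this is bounded for graphical models of bounded degree, however strong the couplings are. It is also bounded for dense models with uniformly summable couplings.

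\subsection{Markov Chains}\label{app:markov}

Let $X_1,\dots,X_d$ be a Markov chain that satisfies Condition \ref{cond:overlap}. We may take $\gamma=3M^3$, so $a_1$ is bounded. Every section is again a Markov chain, and under it $E\Var(g(X_k)\mid X_{-k})\geq M^{-2}\Var g(X_k)$. So neighbours have maximal correlation at most $\rho=(1-M^{-2})^{1/2}$. By the Markov property, variables at distance $l$ have maximal correlation at most $\rho^l$. Thus $b_1\leq(1+\rho)/(1-\rho)\leq4M^2$. By Theorem \ref{theo1}, both decompositions satisfy \eqref{eq:main} with constants that depend only on $r$ and $M$.

\subsection{Latent Factors}\label{app:factor}

Suppose the covariates are independent given an arbitrary latent variable, with conditional densities between $1/M$ and $M$. Theorem \ref{theo2} applies with $\gamma=M$ and gives $a_r\leq(1+4M^2)^r$. Here $b_1$ can be of order $d$.

\subsection{The Role of the Sections}

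From now on $\omega_k=1$ if $x_k>1/2$ and $\omega_k=-1$ otherwise.

\begin{proposition}
There are designs with pairwise independent covariates and $M=e^2$ for which the best constant $a$ in \eqref{eq:main}, for $r=2$ and under $P$ itself, is at least of order $d$. The same is true of $b$. Both statements hold for both decompositions.
\end{proposition}

\begin{proof}
Let $d=2N$ with $N$ even, and let $f=\sum_{i\leq N}\omega_i\omega_{N+i}$. Take $p$ proportional to $e^{-|f|}$ or to $\cosh f$. One coordinate changes $f$ by at most two, so Condition \ref{cond:overlap} holds with $M=e^2$. The signs $\omega_1,\dots,\omega_N$ are independent, symmetric and independent of the vector of products $\omega_i\omega_{N+i}$, whose entries have mean zero. Hence the covariates are pairwise independent. In both decompositions the nonzero components of $f$ are its $N$ summands, each of norm one.

For the first density, $f$ takes even values and $P(f=j)\leq e^{-|j|}P(f=0)$. So $\Var f\leq\sum_{j\in2\mathbb Z}j^2e^{-|j|}<2$. The second density is an equal mixture of two laws under which $Ef=\pm N\tanh1$. So $\Var f\geq N^2\tanh^21$.
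\end{proof}

\section{Identification Constraint}\label{app:constraint}

Besides partial dependence, Hiabu et al. (2020) discuss centering the components with a weight. The weight may be uniform, the product of the marginal densities, or the design density, and the last choice gives the Stone components. The choice does not change the fitted function. However, the dimension-free bound of Corollary \ref{cor1}(a) fails for each of the three weights.

\begin{proposition}\label{prop:constraint}
Let $d=2N+1$. In each of the following cases there are a design with $M=2$ and a function with $\|f\|^2\leq5$ whose main effect in $x_1$ has squared norm of order $d$.
\begin{itemize}
\item[(a)] The weight is uniform or the product of the marginals, $f\in\mathcal H_3$, and $a_1,b_1$ are bounded.
\item[(b)] The weight is the design density, $f\in\mathcal H_2$, and $a_1$ is bounded.
\end{itemize}
\end{proposition}

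\begin{proof}
(a) Take $p=\prod_{i\leq N}(1+\omega_{2i}\omega_{2i+1}/2)$. This is a Markov chain, so Section \ref{app:markov} applies. Its marginals are uniform, so the two weights agree. The function
\[
f=N^{-1/2}\omega_1\sum_{i\leq N}(\omega_{2i}\omega_{2i+1}-1/2)
\]
has $\|f\|^2=3/4$. Its main effect is $\int f\dd x_{-1}=-\sqrt N\omega_1/2$.

(b) Let $Z$ be a symmetric sign. Given $Z$, let $X$ have density $\prod_k(1+\mu_k\omega_k)$ with $\mu_1=(1+Z)/4$, $\mu_{2i}=Z/4$ and $\mu_{2i+1}=Z/2$. Then $a_1$ is bounded by Section \ref{app:factor}. Take
\[
f=N^{-1/2}\omega_1\sum_{i\leq N}(2\omega_{2i}-\omega_{2i+1}).
\]
Given $Z$, the terms in parentheses are independent and centered, so $\|f\|^2\leq5$.

For $j>1$, the Stone main effects of $\omega_1\omega_j$ are obtained by regressing it on $1,\omega_1,\omega_j$. We have $E\omega_1=1/4$ and $E\omega_j=0$. With $\rho=E[\omega_1\omega_j]$, the coefficient of $\omega_1$ is $-\rho/\{2(15/16-\rho^2)\}$. For even $j$ we have $\rho=1/16$ and the coefficient is $-8/239$. For odd $j$ we have $\rho=1/8$ and it is $-4/59$. By linearity,
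\[
f_1^*=\sqrt N\Big(\frac4{59}-\frac{16}{239}\Big)\Big(\omega_1-\frac14\Big)=\frac{12\sqrt N}{14101}\Big(\omega_1-\frac14\Big).\qedhere
\]
\end{proof}

In these examples, two fits that differ by $f/\sqrt d$ have asymptotically the same predictions and, by Theorem \ref{theo1}(a), the same partial dependence components. Their main effect plots under the respective weight stay a fixed distance apart.

\end{document}
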